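# A short proof of the Kantorovich theorem for generalized equations with a maximal monotone part

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Uko's Kantorovich theorem for the generalized equation $f(u)+g(u)\ni0$ in a Hilbert space. The hypotheses are his: $g$ is maximal monotone, $f'$ is Lipschitz continuous on a convex domain containing the Kantorovich ball, and a weak coercivity condition and the Kantorovich condition $h_0\le\frac12$ hold at the starting point. We obtain his existence and uniqueness radii and his error bounds for the generalized Newton and chord methods.

The proof bounds the residual by the Kantorovich polynomial evaluated at the distance the iterates have actually travelled. One induction then covers both methods, and no auxiliary scalar iteration has to be analysed. Uniqueness and the two error bounds follow from a single inequality.

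*Keywords:* Generalized equations; Generalized Newton method; Chord method; Maximal monotone operators; Kantorovich theorem

## 1. Introduction

Let $H$ be a real Hilbert space, $f$ a differentiable map from a convex subset of $H$ into $H$, and $g\subset H\times H$ a maximal monotone operator. We write $y\in g(x)$ for $[x,y]\in g$. This paper concerns the generalized equation

$$f(u)+g(u)\ni0. \tag{1.1}$$

The choice $g=0$ gives an ordinary equation. The subdifferential of a proper lower semicontinuous convex function gives a variational inequality, and the normal cone of the nonnegative orthant gives a nonlinear complementarity problem.

Linearizing $f$ and leaving $g$ intact leads to the iteration

$$f'(u_j)u_{m+1}+g(u_{m+1})\ni f'(u_j)u_m-f(u_m),\qquad m=0,1,\dots, \tag{1.2}$$

where $j=j(m)\in\{0,\dots,m\}$. This is the *generalized Newton method* when $j(m)=m$, and the *generalized chord method* when $j(m)=0$.

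Early convergence results for the Newton scheme are due to Josephy [6] and Robinson [12]. Uko [15, Theorems 2.10 and 2.11] extended the theorem of Kantorovich [7] to (1.1), for both methods and with the classical constants. He treats the chord method by a contraction argument. He treats the Newton method by an induction on five assertions, involving five scalar sequences, and he proves uniqueness separately for $h_0<\frac12$ and $h_0=\frac12$. Variants under other hypotheses, which we do not consider, were obtained by Uko and Argyros [16], by Zhang, Wang and Guu [17], and by Silva [13].

For $g=0$ there are several streamlined accounts of the theorem [1,2,4,8,11]. The closest to ours is that of Ferreira and Svaiter [4], whose technique Silva [13] applied to the Newton method for (1.1). It follows the majorant principle. One runs Newton's method on a scalar function $p$, proves that the scalar iterates exist, increase and converge, and compares the two iterations. An explicit rate is then extracted from the scalar recurrence. The chord method is not covered by that comparison.

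We keep the quadratic $p$ but never iterate on it. Let $s_m$ be the length of the polygonal path $u_0,\dots,u_m$. We show that the residual at $u_m$ is at most $p(s_m)$, and that $p$ stays positive along each step. The length therefore cannot reach the first zero of $p$, and so the iterates converge. The argument is the same for every choice of $j(m)$.

Section 2 contains the complete proof. Beyond elementary calculus and convexity, it uses only Minty's theorem and Banach's contraction principle, and these only to solve the linearized problems. Section 3, which is not needed for Uko's theorem, shows that the sharp bound furnished by the majorant principle also follows in a few lines.

## 2. The main results

We denote the scalar product of $H$ by $(\cdot,\cdot)$, and open and closed balls by $B(x,r)$ and $B[x,r]$. Let $D\subset H$ be closed and convex, with interior $D_0$. Let $f:D\to H$ be continuous, and Fréchet differentiable on $D_0$, and let $g$ be maximal monotone. Fix $u_0\in D_0$ and $v_0\in g(u_0)$.

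As in [15], we suppose that there are constants $M>0$, $\alpha\ge0$, $c_0>-\alpha$ and $b_0>0$ such that

$$\|f'(x)-f'(y)\|\le M\|x-y\|,\qquad x,y\in D_0, \tag{2.1}$$

$$(y_1-y_2,x_1-x_2)\ge\alpha\|x_1-x_2\|^2,\qquad [x_1,y_1],[x_2,y_2]\in g, \tag{2.2}$$

$$\|f(u_0)+v_0\|\le b_0,\qquad (f'(u_0)x,x)\ge c_0\|x\|^2\quad\text{for all }x\in H. \tag{2.3}$$

With $a_0=b_0/(c_0+\alpha)$ and $h_0=Ma_0/(c_0+\alpha)$, we suppose further that

$$h_0\le\tfrac12\qquad\text{and}\qquad B[u_0,r_0]\subset D_0, \tag{2.4}$$

where

$$r_0=\frac{2a_0}{1+\sqrt{1-2h_0}},\qquad R_0=\frac{2a_0}{1-\sqrt{1-2h_0}}.$$

These hypotheses remain in force for the rest of the paper.

It is convenient to replace $f$ by $(f+\alpha I)/M$ and $g$ by $(g-\alpha I)/M$. This changes neither the solutions of (1.1) nor the iteration (1.2). The new $g$ is monotone by (2.2). It is maximal, because a proper monotone extension $G$ of it would give a proper monotone extension $MG+\alpha I$ of the old one. From now on $f$ and $g$ denote the new operators, and $v_0$ is replaced by $(v_0-\alpha u_0)/M$. Then (2.1)–(2.3) hold with $M,\alpha,c_0,b_0$ replaced by

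$$1,\qquad 0,\qquad c=\frac{c_0+\alpha}{M}=\frac{a_0}{h_0},\qquad b=\frac{b_0}{M}=h_0c^2.$$

The numbers $r_0$ and $R_0$ equal $c(1\mp\sqrt{1-2h_0})$. They are therefore the zeros of

$$p(t)=b-ct+\tfrac12t^2,$$

and they satisfy $0<r_0\le c$ and $r_0+R_0=2c$.

We need one form of Taylor's inequality: for $x,z\in D_0$ and $y\in D$,

$$\|f(y)-f(x)-f'(z)(y-x)\|\le\tfrac12\big(\|x-z\|+\|y-z\|\big)\|y-x\|. \tag{2.5}$$

Indeed, $x_t=(1-t)x+ty$ lies in $D_0$ for $0\le t<1$, and $f$ is continuous at $y$. The vector on the left thus equals $\int_0^1(f'(x_t)-f'(z))(y-x)\,dt$, and $\|f'(x_t)-f'(z)\|\le(1-t)\|x-z\|+t\|y-z\|$.

We also use Minty's theorem [10]: *if $g$ is maximal monotone and $\mu>0$, then $(I+\mu g)^{-1}$ is a single-valued nonexpansive map defined on all of $H$.* It yields the solvability of the linearized problems.

**Lemma 2.1.** *Let $z\in D_0$ and $\|z-u_0\|\le s<c$. Then $J_z=(f'(z)+g)^{-1}$ is single-valued and defined on all of $H$, and*

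$$(c-s)\|J_zy_1-J_zy_2\|\le\|y_1-y_2\|,\qquad y_1,y_2\in H. \tag{2.6}$$

**Proof.** Put $A=f'(z)$ and $k=c-s>0$. Since $\|A-f'(u_0)\|\le s$, we have $(Ax,x)\ge k\|x\|^2$ for all $x$. If $y_i\in Ax_i+g(x_i)$ for $i=1,2$, the monotonicity of $g$ gives $k\|x_1-x_2\|^2\le(y_1-y_2,x_1-x_2)$. This proves single-valuedness and (2.6) on the domain of $J_z$.

Now let $y\in H$. Since $\|x-\mu Ax\|^2\le(1-2\mu k+\mu^2\|A\|^2)\|x\|^2$, the map $x\mapsto(I+\mu g)^{-1}(x-\mu Ax+\mu y)$ is a strict contraction of $H$ for small $\mu>0$. Its fixed point satisfies $y\in Ax+g(x)$. □

**Remark 2.2.** This lemma is standard. The contraction is that of Lions and Stampacchia [9], which is also used in [15, Lemma 2.2].

The next result is the central step. We write

$$d_m=\|u_{m+1}-u_m\|,\qquad s_0=0,\qquad s_m=d_0+\dots+d_{m-1},$$

so that $\|u_m-u_i\|\le s_m-s_i$ whenever $i\le m$.

**Theorem 2.3.** *Assume (2.1)–(2.4). For any choice of the indices $j(m)\in\{0,\dots,m\}$, the iterates (1.2) are uniquely defined, satisfy $s_m<r_0$, and converge to a solution of (1.1) in $B[u_0,r_0]$.*

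**Proof.** We show by induction that

$$s_m<r_0\qquad\text{and}\qquad\|f(u_m)+v_m\|\le p(s_m)\quad\text{for some }v_m\in g(u_m). \tag{2.7}$$

This holds for $m=0$ because $p(0)=b$. Assume it for $m$, and put $j=j(m)$ and $z=u_j$. Lemma 2.1 applies with $s=s_j$, so (1.2) has the unique solution $u_{m+1}=J_z(f'(z)u_m-f(u_m))$. Since $u_m=J_z(f'(z)u_m+v_m)$, inequality (2.6) gives

$$(c-s_j)\,d_m\le p(s_m). \tag{2.8}$$

Hence, for $0\le t\le d_m$,

$$p(s_m+t)=p(s_m)-(c-s_j)t+\big(s_m-s_j+\tfrac12t\big)t\ \ge\ \big(s_m-s_j+\tfrac12t\big)t. \tag{2.9}$$

Thus $p$ has no zero in $(s_m,s_{m+1}]$. It follows that $s_{m+1}<r_0$, and in particular $u_{m+1}\in D_0$.

By (1.2), the vector $v_{m+1}=-f(u_m)-f'(z)(u_{m+1}-u_m)$ belongs to $g(u_{m+1})$. Using (2.5), and then (2.9) with $t=d_m$, we get

$$\|f(u_{m+1})+v_{m+1}\|\le\big(s_m-s_j+\tfrac12d_m\big)d_m\le p(s_{m+1}). \tag{2.10}$$

This completes the induction.

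Since $\sum d_m\le r_0$, the iterates converge to some $u\in B[u_0,r_0]$. The middle term of (2.10) is at most $r_0d_m$, so $v_m\to-f(u)$. Passing to the limit in $u_m=J_{u_0}(f'(u_0)u_m+v_m)$ gives $u=J_{u_0}(f'(u_0)u-f(u))$, which is (1.1). □

**Remark 2.4.** For $g=0$, Ferreira and Svaiter [4] use the sets $\{x:\|x-u_0\|\le t,\ \|f(x)\|\le p(t)\}$, and (2.7) is an invariant of the same form. They advance $t$ by a scalar Newton step. We advance it by the actual step length, so that $s_m$ is automatically nondecreasing, and the one line (2.9) both bounds it and propagates the invariant. For ordinary equations, re-evaluation of the derivative at freely chosen steps under the Kantorovich hypothesis was studied by Dennis [3].

We can now prove Uko's theorem.

**Theorem 2.5.** *Assume (2.1)–(2.4), and let $q=1-\sqrt{1-2h_0}$.*

(a) *Problem (1.1) has exactly one solution $u$ in $B[u_0,r_0]$, and no other solution in $B(u_0,R_0)\cap D$. The iterates (1.2) are well defined, remain in $B(u_0,r_0)$ and converge to $u$.*

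(b) *The generalized chord iterates satisfy*

$$\|u_m-u\|\le\frac{a_0}{h_0}\,q^{m+1}.$$

(c) *The generalized Newton iterates satisfy*

$$\|u_m-u\|\le\frac{a_0}{h_0}\,q^{2^m}2^{-m}\le\frac{a_0}{h_0}\,(2h_0)^{2^m}2^{-m}.$$

**Proof.** By Theorem 2.3 there is a solution in $B[u_0,r_0]$. Let $u$ be any such solution, put $e_m=\|u_m-u\|$, and note that $e_0\le r_0=cq$.

For $z$ and $s$ as in Lemma 2.1, define $T_zx=J_z(f'(z)x-f(x))$ for $x\in D$. The fixed points of $T_z$ are the solutions of (1.1), and (1.2) reads $u_{m+1}=T_{u_j}u_m$. By (2.6) and (2.5),

$$(c-s)\|T_zx-u\|\le\tfrac12\big(\|x-z\|+\|u-z\|\big)\|x-u\|,\qquad x\in D. \tag{2.11}$$

We apply this inequality three times.

For the chord method, take $z=u_0$, $s=0$ and $x=u_m$. Then $ce_{m+1}\le r_0e_m$, that is, $e_{m+1}\le qe_m$. This proves (b).

For the Newton method, (2.8) and $2b\le c^2$ give $(c-s_m)d_m\le p(s_m)\le\frac12(c-s_m)^2$. Each step therefore reduces $c-s_m$ by at most half, so $c-s_m\ge2^{-m}c$. Taking $z=x=u_m$ and $s=s_m$ in (2.11), we obtain $2^{-m}c\,e_{m+1}\le\frac12e_m^2$, or

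$$\frac{2^{m+1}e_{m+1}}{c}\le\Big(\frac{2^me_m}{c}\Big)^2.$$

Hence $2^me_m/c\le q^{2^m}$. Since $q=2h_0/(1+\sqrt{1-2h_0})\le2h_0\le1$, this proves (c). It also shows that every solution in $B[u_0,r_0]$ is the limit of the Newton iterates. So there is only one such solution, and by Theorem 2.3 every sequence (1.2) converges to it.

Finally, let $x\in D$ be a solution different from $u$, and take $z=u_0$ and $s=0$. As $T_zx=x$, inequality (2.11) gives $2c\le\|x-u_0\|+\|u-u_0\|$. Therefore $\|x-u_0\|\ge2c-r_0=R_0$, which completes the proof of (a). □

**Remark 2.6.** Theorem 2.5 contains Theorems 2.10 and 2.11 of [15]. For $h_0=\frac12$ it adds convergence of the chord method and uniqueness in the closed ball. The first bound in (c) is sharper than the one in [15] when $h_0<\frac12$; for $g=0$ it is classical (cf. [3,14]). The halving estimate goes back to Kantorovich. A similar squaring of errors is used in [15] to prove uniqueness at $h_0=\frac12$, whereas here it also gives the rate.

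**Remark 2.7.** Take $H=D=\mathbb R$, $g=0$, $f=-p$ and $u_0=0$. The solutions are $r_0$ and $R_0$, so neither radius can be improved. When $h_0=\frac12$, the solution lies on the boundary of $B(u_0,R_0)$. Uniqueness in that open ball must therefore be understood as in (a): it contains no solution other than $u$.

## 3. Sharper error bounds

Theorem 2.3 bounds the length of the whole path by $r_0$. Since $e_m=\|u_m-u\|$ is at most the length that remains after $u_m$, we have

$$s_m+e_m\le r_0. \tag{3.1}$$

Inserting this in (2.11) sharpens the estimates of the previous section.

**Theorem 3.1.** *Assume (2.1)–(2.4).*

(a) *If $h_0<\frac12$ and $\theta=r_0/R_0$, the generalized Newton iterates satisfy*

$$\|u_m-u\|\le(R_0-r_0)\frac{\theta^{2^m}}{1-\theta^{2^m}}.$$

(b) *If $h_0=\frac12$, the generalized chord iterates satisfy $\|u_m-u\|\le2r_0/(m+2)$.*

**Proof.** (a) Let $\Delta=R_0-r_0>0$. By (3.1), $2(c-s_m)\ge\Delta+2e_m$. So (2.11), with $z=x=u_m$ and $s=s_m$, gives $e_{m+1}\le e_m^2/(\Delta+2e_m)$. As $t/(\Delta+t)$ increases with $t\ge0$,

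$$\frac{e_{m+1}}{\Delta+e_{m+1}}\le\Big(\frac{e_m}{\Delta+e_m}\Big)^2,\qquad\frac{e_0}{\Delta+e_0}\le\theta.$$

Thus $e_m/(\Delta+e_m)\le\theta^{2^m}$, which is the assertion.

(b) Here $r_0=c$. Using (2.11) with $z=u_0$, $s=0$ and $x=u_m$, and then (3.1), we get

$$e_{m+1}\le\frac{s_m+c}{2c}\,e_m\le\Big(1-\frac{e_m}{2c}\Big)e_m\le\frac{2c\,e_m}{2c+e_m}.$$

The last expression increases with $e_m$, and equals $2c/(m+3)$ when $e_m=2c/(m+2)$. Since $e_0\le c$, the assertion follows by induction. □

**Remark 3.2.** For $g=0$, part (a) is the optimal bound of Gragg and Tapia [5]. Its right-hand side is exactly the error of Newton's method applied to $p$ from the starting point $0$ (see [4, Section 4.1]). The a priori bound of the majorant principle is thus recovered without that scalar iteration.
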